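# Control refinement for descriptor systems under an energy budget: abstractions of logarithmic order via nonlinear interfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Control refinement transfers a controller from a reduced-order abstraction to a large descriptor system. We determine how small that abstraction can be for linear discrete-time systems with a finite energy budget, under a rank condition on the unit circle. For a peak output error of $\varepsilon$ times the $H_2$ norm, there is a stable linear time-invariant abstraction of order $O(\varepsilon^{-2}\log(1/\varepsilon)\log(\tau/\varepsilon))$, where $\tau$ is the mean delay of the impulse response. The bound does not involve the numbers of states, inputs or outputs, and needs no decay of the Hankel singular values. A causal nonlinear interface refines every abstract controller that meets the budget. Conversely, the abstraction reproduces every manoeuvre within the budget that starts after a lead time $O(\tau\varepsilon^{-6})$. For small $\varepsilon$ and $\tau\ge\varepsilon^{-3}$, the order is optimal in the worst case up to the factor $\log(1/\varepsilon)$. For a family of delay systems, the order must instead be proportional to the original order if the interface is linear, if there is no lead time, or if an amplitude bound replaces the energy budget.

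## 1. Introduction

Models of large engineering systems often combine many difference equations with algebraic constraints (Dai, 1989). Such descriptor systems are usually too large for formal controller synthesis (Tabuada, 2009). Hierarchical control therefore solves the synthesis problem on a small abstract system, and uses an interface to make the concrete system follow it (Girard and Pappas, 2009).

Chen et al. (2017) brought this approach to descriptor systems. Working in the behavioural framework, they showed that a simulation relation allows well-posed abstract controllers to be refined exactly, and they proposed approximate refinement as a route to lower orders. Chen (2017) and Haesaert et al. (2021) developed the approximate theory. Recent work on hierarchical control covers nonlinear systems (Niu et al., 2026) and systems known through data (Samari et al., 2026). These results certify the precision of an abstraction once it has been found. They do not say whether a small one exists.

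Classical model reduction gives a positive answer when the Hankel singular values decay quickly (Antoulas, 2005; Benner and Werner, 2020). For systems dominated by delay or transport they need not decay, and this is a recognised barrier to linear reduced models (Hesthaven et al., 2026). However, model reduction compares two systems under the same input, as do the random projections of Cuchiero et al. (2020). In the refinement problem of Chen et al. (2017), the abstraction has its own inputs, and only the output behaviours are compared.

In this paper, we show that this freedom removes the barrier when energy is bounded, error is measured in the peak norm, and a lead time is allowed. Every descriptor system satisfying a rank condition then has a linear abstraction whose order, at fixed relative precision, is logarithmic in its mean delay (Theorem 11). To our knowledge, this is the first such bound that needs no decay of singular values. For a delay system of order $n$ at fixed small precision, the least order is $\Theta(\log n)$. For the same system, every method with a linear interface needs order $\Omega(n)$ (Theorem 13). This includes classical linear model reduction and the interfaces of Girard and Pappas (2009).

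Our abstraction is a bank of lightly damped oscillators, with frequencies drawn from the spectrum of the concrete system. Sampling a spectrum is the idea behind random Fourier features (Rahimi and Recht, 2007). The advantage of nonlinear over linear approximation in the maximum norm goes back to Kashin (1977), and our sampling estimate is of a type known from compressed sensing. We use these tools to obtain a time-invariant model that is valid on an infinite horizon. Light damping makes its output predictable from its state, and this is what permits a causal interface.

Section 2 sets up the framework and states the problem. Section 3 constructs the abstraction and the interface. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. The behavioural framework

### 2.1 Descriptor systems with an energy budget

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For a vector sequence $\lambda$, $\|\lambda\|_p$ is the $\ell^p$ norm of $t\mapsto|\lambda(t)|$. Logarithms are natural, and $K,K_0,K_1,\dots$ are absolute constants.

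A descriptor system (DS) $\Sigma$ of order $n$ is given by
$$
Ex(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),\qquad z(t)=Hx(t)+Ju(t), \tag{1}
$$
with real matrices, $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^k$. Specifications concern $y$, and $\|z\|_2^2$ is the *energy* of the trajectory $w=(u,x)$. The pencil $\zeta E-A$ need not be square, regular or stable.

**Assumption 1.** The matrix $\begin{bmatrix}\zeta E-A&-B\\ H&J\end{bmatrix}$ has full column rank whenever $|\zeta|=1$.

For $z=(u,x)$ this always holds. For $z=u$ and a regular pencil, it excludes eigenvalues on the unit circle.

Let $\mathfrak B_{\mathbb Z}$ be the set of square-summable solutions on $\mathbb Z$. Let $\mathfrak B(x_0)$ be the set of those on $\mathbb N=\{0,1,\dots\}$ with $x(0)=x_0$. We regard $\mathfrak B(0)$ as a subspace of $\mathfrak B_{\mathbb Z}$ by extending its elements by zero. By Assumption 1 and Parseval's identity, $\|z\|_2$ is equivalent to $\|w\|_2$ on $\mathfrak B_{\mathbb Z}$. Both spaces are therefore Hilbert spaces with the norm $\|z\|_2$. A trajectory is *at rest up to* $T$ if $w(t)=0$ for $t<T$ and $x(T)=0$.

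As the set of initial states we take the ellipsoid
$$
\mathbb X_0:=\{x(0)\mid w\in\mathfrak B_{\mathbb Z},\ \|z\|_2\le1\}.
$$
For $x_0\in\mathbb X_0$, the set $\mathfrak B(x_0)$ is a translate of $\mathfrak B(0)$. It has a unique element $w^0$ of least energy, called the *free response*, and $z^0$ is orthogonal to the signal $z$ of every element of $\mathfrak B(0)$. Hence each $w\in\mathfrak B(x_0)$ splits as
$$
w=w^0+w^f,\qquad w^f\in\mathfrak B(0),\qquad \|z\|_2^2=\|z^0\|_2^2+\|z^f\|_2^2 .
$$

**Definition 1.** We call $w^f$ the *forced part* of $w$, and $\|z^f\|_2$ its *cost*. The trajectory is *admissible* if its cost is at most one.

If $E=I$, $A$ is stable and $z=u$, then $\mathbb X_0$ is the usual reachability ellipsoid, and admissibility means $\|u\|_2\le1$.

**Example 1.** For $d\ge1$, the *echo system* $\Sigma_d$ is the shift register of order $d+1$ with
$$
y(t)=\tfrac1{\sqrt2}\big(u(t-1)+u(t-1-d)\big),\qquad z=u .
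$$
At least $d-1$ of its Hankel singular values equal $1/\sqrt2$.

### 2.2 Approximate control refinement & problem statement

Following Chen et al. (2017), a controller acts by intersecting its behaviour with that of the system. It is *well-posed* if exactly one trajectory remains for each initial state. We call it *admissible* if these trajectories are admissible.

Let $\Sigma_a$ be a second DS satisfying Assumption 1, with the same output space. Its signals and sets carry the index $a$. Refinability alone does not make $\Sigma_a$ useful, since it may have lost the manoeuvres that the specification requires. We therefore impose two conditions.

**Definition 2.** The DS $\Sigma_a$ is an $(\varepsilon,T)$-*abstraction* of $\Sigma$ if there is a map $\mathcal F_0:\mathbb X_0\to\mathbb X_{a0}$, with $\mathcal F_0(0)=0$, such that the following hold for every $x_0\in\mathbb X_0$.

1. *Soundness.* For every admissible $w_a\in\mathfrak B_a(\mathcal F_0(x_0))$ there is an admissible $w\in\mathfrak B(x_0)$ with $\|y-y_a\|_\infty\le\varepsilon$.
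2. *Completeness with lead time $T$.* For every admissible $w\in\mathfrak B(x_0)$ whose forced part is at rest up to $T$, there is an admissible $w_a\in\mathfrak B_a(\mathcal F_0(x_0))$ with $\|y-y_a\|_\infty\le\varepsilon$.

A map $(x_0,w_a)\mapsto w$ that realises soundness is an *interface*. It is *causal* if $u(t)$ and $x(t+1)$ depend only on $x_0$ and $x_a(0),\dots,x_a(t)$. It is *linear* if, for $x_0=0$, it is the restriction of a linear map $\mathfrak B_a(0)\to\mathfrak B(0)$.

**Problem 1.** Given $\Sigma$ and a precision, find an abstraction with a causal interface, and determine how small its order can be.

## 3. Approximate control refinement

### 3.1 Driving variable systems

We first describe the DS by a free driving variable, normalised so that it measures energy. The construction is standard (cf. Weiland, 1991).

**Lemma 3.** Under Assumption 1, there is a stable causal rational filter $s\mapsto w$ that maps some $\ell^2(\mathbb Z,\mathbb R^q)$ bijectively onto $\mathfrak B_{\mathbb Z}$, such that $\|z\|_2=\|s\|_2$ and $x$ depends strictly causally on $s$.

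*Proof.* The Smith form gives a real polynomial matrix $P(\zeta)$, of full column rank for every $\zeta$, whose columns span the kernel of $[\,-B\ \ \ \zeta E-A\,]$ for all but finitely many $\zeta$. By Assumption 1, $Z=[\,J\ \ H\,]P$ has full column rank on the unit circle. Spectral factorisation gives $Z^*Z=Q^*Q$ there, with $Q$ and $Q^{-1}$ real rational, stable and causal. Take the filter $\zeta^{-\nu}PQ^{-1}$ with $\nu>\deg P$. It is an isometry from $s$ to $z$. It is onto because the Fourier transform of each $w\in\mathfrak B_{\mathbb Z}$ lies in the range of $P$ almost everywhere. ∎

Fix any filter with these properties. Every $s$ supported on $\mathbb N$ then generates an element of $\mathfrak B(0)$. Write $y=Gs$, let $g(t)$, $t\ge1$, be the impulse response of $G$, and put
$$
\gamma^2:=\sum_{t\ge1}|g(t)|^2,\qquad \tau:=\gamma^{-2}\sum_{t\ge1}t\,|g(t)|^2 . \tag{2}
$$
Thus $\gamma$ is the $H_2$ norm of $G$, and $\tau\ge1$ is its *mean delay*. The product $\gamma^2\tau$ is the sum of the squared Hankel singular values. For a single output, $\gamma$ is the largest peak attainable with unit energy. If $E=I$, $A$ is stable and $z=u$, we may take $s=u$.

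We exclude the trivial case $\gamma=0$. Until Theorem 11, we scale the output so that $\gamma=1$.

Two elementary facts will be used repeatedly. The first says that $G$ almost commutes with slowly varying weights.

**Lemma 4.** Let $\chi_j:\mathbb Z\to\mathbb R$ satisfy $\sum_j\chi_j(t)^2\le1$ and $\sum_j(\chi_j(t)-\chi_j(t'))^2\le\kappa|t-t'|$ for all $t,t'$. If $\sum_j\|s_j\|_2^2\le1$, then
$$
\Big\|G\sum_j\chi_js_j-\sum_j\chi_jGs_j\Big\|_\infty\le\sqrt{\kappa\tau}.
$$

*Proof.* At time $t$ the difference equals $\sum_{i\ge1}\sum_j(\chi_j(t-i)-\chi_j(t))\,g(i)s_j(t-i)$. Apply the Cauchy–Schwarz inequality over the pairs $(i,j)$. ∎

**Lemma 5.** Let $I\subseteq\mathbb Z$, and let $L$ be a linear map from a real Hilbert space to $(\mathbb R^k)^I$ with continuous coordinates. Let $y\in(\mathbb R^k)^I$ and $a,b\ge0$. If
$$
\langle\lambda,y\rangle\le a\|L^*\lambda\|+b\|\lambda\|_1
$$
for all finitely supported $\lambda$, then there is an $s$ with $\|s\|\le a$ and $\|Ls-y\|_\infty\le b$.

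*Proof.* The set $\{Ls+e\mid\|s\|\le a,\ \|e\|_\infty\le b\}$ is convex. It is compact in the product topology, by weak compactness and Tychonoff's theorem. Its support function is the right-hand side above, so no continuous functional separates $y$ from it. ∎

### 3.2 Sampling of frequencies

The next lemma belongs to the theory of restricted isometries (Rudelson and Vershynin, 2008; Haviv and Regev, 2016; Brugiapaglia et al., 2021). Burstein et al. (2026) obtained restricted isometry bounds with this number of logarithms by entropic descent. Step 1 below is an argument of that kind, which goes back to mistake bounds in learning (Littlestone, 1988). We claim no novelty for the method. We give a proof because we need vector coefficients and an arbitrary distribution.

**Lemma 6.** Let $N\ge2$, $D=\log(2N)$ and $m\ge4D$. Let $X_1,\dots,X_m$ be independent copies of a random $X\in(\mathbb R^k)^N$ with $\|X\|_\infty\le1$, and put $q(\lambda)=(\frac1m\sum_i\langle\lambda,X_i\rangle^2)^{1/2}$. Then
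$$
\mathbb E\sup_{\|\lambda\|_1\le1}\Big|q(\lambda)-\big(\mathbb E\langle\lambda,X\rangle^2\big)^{1/2}\Big|^2\le K_0\,\frac Dm\log\frac mD .
$$

*Proof.* Put $\Lambda=\log(m/D)$ and $\eta^2=D\Lambda/m$. Note that $D,\Lambda\ge1$. For $1\le j\le\lceil\Lambda\rceil$, put $\beta_j=2^{-j}$ and $\alpha_j=\beta_j/4$. In Steps 1 and 2 the $X_i$ are fixed.

*Step 1: level sets.* Define $\Psi(a)=\log\sum_t2\cosh|a(t)|$ on $(\mathbb R^k)^N$. Then $\Psi(0)=D$ and $\Psi(a)\ge\|a\|_\infty$. The Hessian of $\cosh|\cdot|$ is at most $\cosh|\cdot|$ times the identity, so
$$
\Psi(a+a')\le\Psi(a)+\langle\nabla\Psi(a),a'\rangle+\tfrac12\|a'\|_\infty^2 . \tag{3}
$$

Fix $\lambda$ with $\|\lambda\|_1\le1$, and write $f_i=\langle\lambda,X_i\rangle$. Start from $a=0$ and run through the stages $j=1,\dots,\lceil\Lambda\rceil$. In stage $j$, as long as some $i$ satisfies $|\langle\nabla\Psi(a),X_i\rangle-f_i|>\alpha_j$, add $\pm\alpha_jX_i$ to $a$. By (3), the sign can be chosen to lower $\Psi(a)-\langle\lambda,a\rangle$ by at least $\alpha_j^2/2$. This quantity starts at $D$ and is nonnegative. Hence the numbers $n_j$ of updates satisfy $\sum_jn_j\alpha_j^2\le2D$.

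After stage $j$ we have $a=\alpha_j\sum_ib^j_iX_i$, where $b^j\in\mathbb Z^m$, $b^0=0$ and $\|b^j\|_1\le2\|b^{j-1}\|_1+n_j$. Multiplying this inequality by $\alpha_j^2$ and summing gives
$$
\sum_j\beta_j^2\|b^j\|_1\le64D. \tag{4}
$$

For any $b\in\mathbb Z^m$, define a set that does not depend on $\lambda$:
$$
S(j,b)=\Big\{i\ \Big|\ \big|\big\langle\nabla\Psi\big(\alpha_j\textstyle\sum_{i'}b_{i'}X_{i'}\big),X_i\big\rangle\big|\ge\beta_j/2\Big\}.
$$
By the stopping rule, $S(j,b^j)$ contains every $i$ with $|f_i|>\beta_j$, and contains no $i$ with $|f_i|<\beta_j/4$. Summing a geometric series for each $i$ gives
$$
\sum_j\beta_j^2\,|S(j,b^j)|\le22\,m\,q(\lambda)^2. \tag{5}
$$

*Step 2: random signs.* Let $\sigma_i$ be independent uniform signs. For any index set $S$ and $\alpha>0$, (3) gives $\mathbb E\Psi(\alpha\sum_{i\in S}\sigma_iX_i)\le D+\alpha^2|S|/2$. Optimising over $\alpha$ yields
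$$
\mathbb E\Big\|\sum_{i\in S}\sigma_iX_i\Big\|_\infty\le\sqrt{2D|S|}. \tag{6}
$$

Let $\varphi_j(f)=\min(f^2,4\beta_j^2)-\min(f^2,\beta_j^2)$. This function is $4\beta_j$-Lipschitz, takes values in $[0,3\beta_j^2]$, and vanishes for $|f|\le\beta_j$. For $|f|\le1$,
$$
0\le f^2-\sum_j\varphi_j(f)\le4^{-\Lambda}\le\eta^2 .
$$
With $S=S(j,b)$, put
$$
Z(j,b)=\sup_{\|\lambda\|_1\le1}\Big|\sum_{i\in S}\sigma_i\varphi_j(\langle\lambda,X_i\rangle)\Big| .
$$

The contraction principle states that a Lipschitz function vanishing at zero can be removed from such an expected supremum at the price of twice its Lipschitz constant (Ledoux and Talagrand, 1991, Theorem 4.12). With (6), it gives $\mathbb EZ(j,b)\le8\beta_j\sqrt{2D|S|}$. Changing one sign changes $Z(j,b)$ by at most $6\beta_j^2$. By the bounded differences inequality (McDiarmid, 1989), $Z(j,b)$ exceeds its mean by more than $\beta_j^2\sqrt{18|S|M}$ with probability at most $e^{-M}$. Outside this event,
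$$
Z(j,b)\le13\,\beta_j\sqrt{|S|\,(D+\beta_j^2M)}. \tag{7}
$$

Choose $M=M(j,b)=\Lambda\|b\|_1+3D+j+\Lambda$. Since
$$
\sum_{b\in\mathbb Z^m}e^{-\Lambda\|b\|_1}=\Big(\frac{1+D/m}{1-D/m}\Big)^m\le e^{3D},
$$
(7) holds for all $j$ and $b$ with probability at least $1-D/m$. By (4), every $\lambda$ satisfies $\sum_j(D+\beta_j^2M(j,b^j))\le K_1D\Lambda$. Now sum (7) over the pairs $(j,b^j)$, and use the Cauchy–Schwarz inequality and (5). With probability at least $1-D/m$,
$$
\Big|\frac1m\sum_i\sigma_i\langle\lambda,X_i\rangle^2\Big|\le K_2\,\eta\,q(\lambda)+\eta^2\qquad\text{for all }\|\lambda\|_1\le1. \tag{8}
$$

*Step 3: symmetrisation.* Let $q'$ be defined from an independent sample $X_i'$. Exchange $X_i$ and $X_i'$ whenever $\sigma_i=-1$. This preserves the joint distribution and the sum $q^2+q'^2$, and it inserts the signs $\sigma_i$ into $q^2-q'^2$. Apply (8) to both samples. With probability at least $1-2D/m$, all $\|\lambda\|_1\le1$ satisfy
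$$
|q^2-q'^2|\le2K_2\eta\sqrt{q^2+q'^2}+2\eta^2 .
$$
On this event $|q-q'|\le(2K_2+2)\eta$. This is clear if $q+q'\le\eta$, and otherwise follows on dividing by $q+q'$. Off the event, $|q-q'|\le1$. Hence $\mathbb E\sup_\lambda|q-q'|^2\le K_0\eta^2$.

Finally, the triangle inequality in $L^2$ gives $|q-(\mathbb E'q'^2)^{1/2}|^2\le\mathbb E'|q-q'|^2$, where $\mathbb E'$ averages over the second sample. Taking the supremum and the expectation proves the lemma. ∎

### 3.3 The abstract system

Let $0<\varepsilon\le1/2$, and set
$$
\delta=\frac\varepsilon{13},\qquad W=\Big\lceil\frac{3\tau}{\delta^2}\Big\rceil,\qquad \rho=1-\frac{\delta^2}{4W},\qquad N=\Big\lceil\frac{\log(1/\delta)}{1-\rho}\Big\rceil .
$$
These choices ensure that
$$
1-\rho^{4W}\le\delta^2,\qquad 2(1-\rho)\tau\le\delta^2,\qquad \rho^N\le\delta,\qquad \tau/N\le\delta^2 . \tag{9}
$$

Let $\hat g_\nu(\theta)$ be column $\nu$ of $\sum_tg(t)e^{-\mathrm it\theta}$. Draw a column index $\nu$ and a frequency $\theta\in[0,2\pi)$ with joint density $|\hat g_\nu(\theta)|^2/2\pi$, and put $c=\hat g_\nu(\theta)/|\hat g_\nu(\theta)|$. Let $(\theta_l,c_l)$, $l=1,\dots,m$, be independent copies of $(\theta,c)$. For finitely supported $\lambda:\mathbb Z\to\mathbb R^k$, define
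$$
h(\lambda)^2=\mathbb E\Big|\sum_te^{\mathrm it\theta}\lambda(t)^Tc\Big|^2,\qquad
h_m(\lambda)^2=\frac1m\sum_{l=1}^m\Big|\sum_te^{\mathrm it\theta_l}\lambda(t)^Tc_l\Big|^2 .
$$
Both $h$ and $h_m$ are shift-invariant seminorms bounded by $\|\lambda\|_1$. Parseval's identity gives $h(\lambda)=\|G^*\lambda\|_2$.

Apply Lemma 6 to the real and imaginary parts of $(e^{\mathrm it\theta}c)_{0\le t<N}$, and use Markov's inequality. For
$$
m=\big\lceil K_3\,\delta^{-2}\log(1/\delta)\log(2N)\big\rceil, \tag{10}
$$
the following holds with probability at least $1/2$:
$$
|h_m(\lambda)-h(\lambda)|\le\delta\|\lambda\|_1\quad\text{for all }\lambda\text{ supported on }N\text{ consecutive times}. \tag{11}
$$

Fix a sample satisfying (11). The abstract system $\Sigma_a$ is
$$
\xi_l(t+1)=\rho e^{\mathrm i\theta_l}\xi_l(t)+\sqrt{1-\rho^2}\,v_l(t),\qquad
y_a(t)=\frac1{\sqrt m}\sum_{l=1}^m\operatorname{Re}\big(c_l\xi_l(t)\big), \tag{12}
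$$
with $x_a=\xi$ and $z_a=u_a=v$ in $\mathbb C^m\cong\mathbb R^{2m}$. It is stable and has order $2m$. Its state matrix is $\rho U$ with $U$ orthogonal, and its output matrix satisfies $|C_a|=1$. Its reachability Gramian is the identity, so $\mathbb X_{a0}$ is the unit ball.

Write $y_a=G_av$ on $\mathbb Z$. The impulse response of $G_a$ has norm
$$
\omega(t)=\sqrt{1-\rho^2}\,\rho^{t-1}\quad(t\ge1),\qquad\omega(t)=0\quad(t\le0).
$$
Hence $G_a$ has $H_2$ norm one and mean delay $1/(1-\rho^2)$.

Although (11) concerns a finite window, the damping extends the approximation to the whole time axis.

**Proposition 7.** For every $v\in\ell^2(\mathbb Z)$ with $\|v\|_2\le1$, there is an $s$ with $\|s\|_2\le\|v\|_2$ and $\|Gs-G_av\|_\infty\le4\delta$. The same holds with the two systems exchanged.

*Proof.* Put $\omega_j=\omega(\cdot-j)$ for $j\in\mathbb Z$. Solving (12) gives $\xi_l(t)=\sum_j\omega_j(t)e^{\mathrm i(t-j-1)\theta_l}v_l(j)$. Collecting the coefficient of each $v_l(j)$ in $\langle\lambda,G_av\rangle$, we find
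$$
\|G_a^*\lambda\|_2^2=\sum_jh_m(\omega_j\lambda)^2 .
$$

Split $\omega=\omega'+\omega''$, where $\omega'$ is the part supported on $[1,N]$. Then $\|\omega'\|_2\le1$ and $\|\omega''\|_2=\rho^N\le\delta$. By (11),
$$
|h_m(\omega_j\lambda)-h(\omega_j\lambda)|\le\delta\|\omega_j'\lambda\|_1+2\|\omega_j''\lambda\|_1 .
$$
By Minkowski's inequality, the right-hand side has $\ell^2$ norm at most $3\delta\|\lambda\|_1$ as a sequence in $j$. So $\|G_a^*\lambda\|_2$ is within $3\delta\|\lambda\|_1$ of $\bar h(\lambda):=(\sum_jh(\omega_j\lambda)^2)^{1/2}$.

Next, $\sum_j\omega_j(t)^2=1$, and
$$
\sum_j(\omega_j(t)-\omega_j(t'))^2=2(1-\rho^{|t-t'|})\le2(1-\rho)|t-t'| .
$$
Over all families with $\sum_j\|s_j\|_2^2\le1$, the supremum of $\langle\lambda,G\sum_j\omega_js_j\rangle$ is $h(\lambda)$, and that of $\langle\lambda,\sum_j\omega_jGs_j\rangle$ is $\bar h(\lambda)$. Lemma 4 and (9) therefore give $|h(\lambda)-\bar h(\lambda)|\le\delta\|\lambda\|_1$. Altogether,
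$$
\big|\,\|G_a^*\lambda\|_2-\|G^*\lambda\|_2\,\big|\le4\delta\|\lambda\|_1 .
$$
Both statements now follow from Lemma 5. ∎

### 3.4 Main result: control refinement from an abstraction of logarithmic order

Proposition 7 ignores initial conditions, and the signal it provides may depend on the whole future. To solve Problem 1 we need three further steps:

i) a map between the initial states;

ii) a causal interface;

iii) completeness on the time axis $\mathbb N$.

#### i) The initial states

**Proposition 8.** For each $x_0\in\mathbb X_0$ there is a $\xi^0$ with $|\xi^0|\le1$ such that the free responses from $x_0$ and $\xi^0$ satisfy $\|y^0-y_a^0\|_\infty\le2\delta$. For $x_0=0$ we may take $\xi^0=0$.

*Proof.* Choose an element of $\mathfrak B_{\mathbb Z}$ with $x(0)=x_0$ and energy at most one. Replace its part on $\mathbb N$ by the free response. The result is generated by some $s^0$ with $\|s^0\|_2\le1$, and it is orthogonal to $\mathfrak B(0)$. Hence $s^0$ is orthogonal to every signal supported on $\mathbb N$, and so vanishes there. For $t\ge0$ it follows that
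$$
|y^0(t)|^2\le\sum_{i>t}|g(i)|^2\le\frac{\tau}{t+1}. \tag{13}
$$

For $\lambda$ supported on $[0,N-1]$, we have $\langle\lambda,y^0\rangle\le h(\lambda)\le h_m(\lambda)+\delta\|\lambda\|_1$. The map $L\xi=(C_aU^t\xi)_{0\le t<N}$ satisfies $|L^*\lambda|=h_m(\lambda)$. Lemma 5 gives a $\xi^0$ with $|\xi^0|\le1$ and $|C_aU^t\xi^0-y^0(t)|\le\delta$ for $0\le t<N$.

The abstract free response is $y_a^0(t)=\rho^tC_aU^t\xi^0$. For $t<N$, use $1-\rho^t\le\sqrt{(1-\rho)t}$ together with (9) and (13):
$$
|y_a^0(t)-y^0(t)|\le\delta+(1-\rho^t)|y^0(t)|\le2\delta .
$$
For $t\ge N$, both outputs have norm at most $\delta$, again by (9) and (13). ∎

We set $\mathcal F_0(x_0):=\xi^0$. By superposition, it remains to treat the forced parts.

#### ii) The causal interface

Let $\Sigma_a$ start from rest with an input satisfying $\|v\|_2\le1$, and extend all its signals by zero to $t<0$. For $j\in\mathbb Z$, put $t_j=(j-1)W$ and $I_j=[t_j,t_j+2W]$. We use overlapping sine windows, as in lapped transforms (cf. Princen and Bradley, 1986):
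$$
\chi_j(t)=\sin\frac{\pi(t-t_j)}{2W}\quad(t\in I_j),\qquad \chi_j(t)=0\quad(t\notin I_j).
$$
They satisfy $\sum_j\chi_j^2=1$ and $\sum_j\chi_j\le\sqrt2$. The curve $t\mapsto(\chi_j(t))_j$ has nonnegative coordinates and speed $\pi/(2W)$. Thus
$$
\sum_j(\chi_j(t)-\chi_j(t'))^2\le\min\Big\{2,\frac{\pi^2(t-t')^2}{4W^2}\Big\}\le\frac{3|t-t'|}W .
$$
The bound in Lemma 4 is therefore at most $\delta$, both for this family and for each single window.

At time $t_j$, the interface forms the prediction $\hat y_j(t)=C_a(\rho U)^{t-t_j}\xi(t_j)$ and computes
$$
s_j:=\arg\min\big\{\|s\|_2\ \big|\ s\in\ell^2(\mathbb Z),\ |(Gs)(t)-\chi_j(t)\hat y_j(t)|\le6\delta\text{ for all }t\in I_j\big\}. \tag{14}
$$
It drives the concrete system with
$$
s:=\sum_j\chi_js_j . \tag{15}
$$
The minimiser has the form $G^*\lambda$ with $\lambda$ supported on $I_j$, so (14) is a finite-dimensional convex program.

**Proposition 9.** Each program (14) is feasible. The signal (15) is supported on $\mathbb N$, and $s(t)$ depends only on $\xi(t')$ with $t'<t$. Moreover,
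$$
\|s\|_2\le\|v\|_2,\qquad\|Gs-y_a\|_\infty\le11\delta .
$$

*Proof.* For $t\in I_j$, the prediction error is caused by at most $2W$ recent inputs. By (9),
$$
|y_a(t)-\hat y_j(t)|\le\Big(\sum_{i=1}^{2W}\omega(i)^2\Big)^{1/2}=\sqrt{1-\rho^{4W}}\le\delta. \tag{16}
$$

Let $s^*$ be the signal that Proposition 7 provides for $v$. It is used only in the analysis. On $I_j$,
$$
|G(\chi_js^*)-\chi_j\hat y_j|\le|G(\chi_js^*)-\chi_jGs^*|+|Gs^*-y_a|+|y_a-\hat y_j|\le\delta+4\delta+\delta .
$$
Thus $\chi_js^*$ is feasible in (14). The feasible set is closed and convex, so the minimiser exists and is unique, and $\|s_j\|_2\le\|\chi_js^*\|_2$. The Cauchy–Schwarz inequality at each time gives
$$
\|s\|_2^2\le\sum_j\|s_j\|_2^2\le\sum_j\|\chi_js^*\|_2^2=\|s^*\|_2^2\le\|v\|_2^2 .
$$

For $j\le0$ we have $\xi(t_j)=0$, and hence $s_j=0$. In general, $s_j$ depends only on $\xi(t_j)$, and $\chi_j(t)=0$ for $t\le t_j$. This proves the statements on support and causality.

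Finally,
$$
Gs-y_a=\Big(G\sum_j\chi_js_j-\sum_j\chi_jGs_j\Big)+\sum_j\chi_j\,(Gs_j-\chi_jy_a).
$$
The first term is at most $\delta$ by Lemma 4. By (14) and (16), $|Gs_j-\chi_jy_a|\le7\delta$ on $I_j$. The second term is therefore at most $7\sqrt2\,\delta<10\delta$. ∎

#### iii) Completeness

**Proposition 10.** Let $T=\lceil\delta^{-2}/(1-\rho^2)\rceil$. For every admissible $w\in\mathfrak B(0)$ that is at rest up to $T$, there is an admissible $w_a\in\mathfrak B_a(0)$ with $\|y-y_a\|_\infty\le5\delta$.

*Proof.* Proposition 7 gives a $v\in\ell^2(\mathbb Z)$ with $\|v\|_2\le1$ and $\|G_av-y\|_\infty\le4\delta$. Let $\chi(t)=\min\{1,\max\{0,t/T\}\}$. Then $\chi y=y$, and $\chi v$ is an admissible input supported on $\mathbb N$. Apply Lemma 4 to $G_a$, with $\kappa=1/T$ and mean delay $1/(1-\rho^2)$. It gives $\|G_a(\chi v)-\chi G_av\|_\infty\le\delta$. Hence $\|G_a(\chi v)-y\|_\infty\le5\delta$. ∎

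Combining the three steps gives the main result.

**Theorem 11.** Let $\Sigma$ be a DS satisfying Assumption 1, let $\gamma>0$ and $\tau$ be as in (2), and let $0<\varepsilon\le1/2$. Then $\Sigma$ has an $(\varepsilon\gamma,T)$-abstraction that is a stable linear time-invariant system with $E_a=I$ and $z_a=u_a$. Its order $r$ and lead time $T$ satisfy
$$
r\le K\,\varepsilon^{-2}\log\frac1\varepsilon\,\log\frac\tau\varepsilon,\qquad T\le K\,\tau\,\varepsilon^{-6}.
$$
It has a causal interface under which the concrete cost never exceeds the abstract cost.

*Proof.* Scale to $\gamma=1$, and take $\Sigma_a$ from (12). The bounds on $r=2m$ and $T$ follow from (10) and the choices of $W$, $\rho$ and $N$.

Given $x_0$ and an admissible $w_a\in\mathfrak B_a(\mathcal F_0(x_0))$, apply (14) and (15) to the forced part of $w_a$, whose state is $\xi(t)-(\rho U)^t\xi(0)$. Let $w^f$ be the trajectory generated by $s$ through Lemma 3, and put $w=w^0+w^f$. By Propositions 8 and 9, this interface is causal, does not increase the cost, and has error at most $2\delta+11\delta=\varepsilon$. Propositions 8 and 10 give completeness with error at most $7\delta$. ∎

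To express this as a simulation, append the remaining energy $e$ to the state of each system. A transition replaces $e$ by $e-|z|^2$, and is allowed if the result is nonnegative. A relation is an *approximate simulation* of a given precision if related states have outputs within that precision, and every abstract transition can be answered by a concrete transition that preserves the relation (Girard and Pappas, 2007).

An output sequence satisfies a specification $\mathcal S\subseteq(\mathbb R^k)^{\mathbb N}$ *with margin* $a$ if every sequence within peak distance $a$ of it belongs to $\mathcal S$.

**Corollary 12.** In the setting of Theorem 11, the following hold.

1. There is an approximate simulation of precision $\varepsilon\gamma$ from $\Sigma_a$ to $\Sigma$ that relates $(\mathcal F_0(x_0),1)$ to $(x_0,1+\|z^0\|_2^2)$ for every $x_0\in\mathbb X_0$.
2. Every admissible well-posed controller for $\Sigma_a$ refines to an admissible well-posed controller for $\Sigma$. Each controlled concrete output is within $\varepsilon\gamma$ of a controlled abstract output.
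3. Suppose that an admissible trajectory from $x_0\in\mathbb X_0$, with forced part at rest up to $T$, satisfies $\mathcal S$ with margin $2\varepsilon\gamma$. Then some admissible abstract trajectory from $\mathcal F_0(x_0)$ satisfies $\mathcal S$ with margin $\varepsilon\gamma$. The refinement of every such abstract trajectory satisfies $\mathcal S$.

*Proof.* For (1), take all pairs of extended states that are visited at the same time under the interface. Every finite abstract run extends, with zero input, to an admissible trajectory. By causality, the concrete run so far does not depend on the extension. Hence every further abstract transition can be answered.

For (2), interconnect the controlled abstract system with $\mathcal F_0$ and the interface. This leaves exactly one admissible trajectory for each $x_0$, with the stated error.

Statement (3) follows from completeness, soundness and the triangle inequality. ∎

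**Remark.** A sample can be certified by a direct test. Let $R(t)=\mathbb E\operatorname{Re}(e^{\mathrm it\theta}cc^*)$, and let $R_m(t)$ be the corresponding sample mean. If $|R_m(t)-R(t)|\le\delta^2$ for $0\le t<N$, then $|h_m(\lambda)^2-h(\lambda)^2|\le\delta^2\|\lambda\|_1^2$ on windows of length $N$, which implies (11). By symmetrisation and (6), the test succeeds with probability at least $1/2$ once $m\ge32\delta^{-4}\log(2N)$. This order is still logarithmic in $\tau$.

**Example 2** (Example 1, cont'd). The echo system has $\gamma=1$ and $\tau=1+d/2$. Its frequencies are drawn from the density $(1+\cos d\theta)/2\pi$. At fixed precision, $O(\log d)$ oscillators replace its $d+1$ states.

## 4. Lower bounds on the order

We now show that the order in Theorem 11 is nearly optimal. We also show that the nonlinear interface, the lead time and the energy budget are each needed.

We use the following result of Garnaev and Gluskin (1984); see also Foucart et al. (2010). There is an absolute constant $\mu_0>0$ such that, for $1\le r<d$, every subspace of $\mathbb R^d$ of codimension at most $r$ contains a $\lambda\ne0$ with
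$$
\|\lambda\|_2\ge\mu_0\min\Big\{1,\sqrt{\log(ed/r)/r}\Big\}\,\|\lambda\|_1. \tag{17}
$$

**Theorem 13.** There are absolute constants $\varepsilon_0,\mu>0$ with the following property. Let $0<\varepsilon\le\varepsilon_0$. Let $\Sigma_a$ be any DS of order $r$ that satisfies Assumption 1 and meets the two conditions of Definition 2 for $\Sigma_d$ at $x_0=0$, with precision $\varepsilon$ and lead time $T$.

1. If $d\ge\varepsilon^{-3}$, then $r\ge\mu\,\varepsilon^{-2}\log d$.
2. If there is a linear interface, then $r\ge d/16$. The interface may be time-varying and non-causal.
3. In all cases, $r\,(T+1)\ge d/4$.

*Proof.* Take $\varepsilon_0=\min\{1/50,\mu_0/7\}$. Identify $\mathfrak B(0)$ with the space $\ell^2(\mathbb N)$ of inputs. The functional $w\mapsto y(t)$ is represented by $\phi_t=(e_{t-1}+e_{t-1-d})/\sqrt2$, where the $e_i$ are unit impulses and $e_i=0$ for $i<0$. Let $\psi_t\in\mathfrak B_a(0)$ represent $w_a\mapsto y_a(t)$. Write $\phi_\lambda=\sum_t\lambda(t)\phi_t$, and define $\psi_\lambda$ likewise. Completeness and soundness give
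$$
\|1_{[T,\infty)}\phi_\lambda\|-\varepsilon\|\lambda\|_1\le\|\psi_\lambda\|\le\|\phi_\lambda\|+\varepsilon\|\lambda\|_1. \tag{18}
$$

Fix a time $t_*\ge0$. A trajectory with $x_a(t_*)=0$ is the sum of one that vanishes from $t_*$ onwards and one that is at rest up to $t_*$. Denote these two subspaces by $\mathcal P$ and $\mathcal K$. They are orthogonal, so there is an orthogonal decomposition
$$
\mathfrak B_a(0)=\mathcal P\oplus\mathcal M\oplus\mathcal K,\qquad\dim\mathcal M\le r. \tag{19}
$$
We have $\psi_t\perp\mathcal K$ for $t<t_*$, and $\psi_t\perp\mathcal P$ for $t\ge t_*$. Let $\Pi$ be the orthogonal projection onto $\mathcal M$.

First take $t_*=T+2d+1$. Let $\lambda$ be supported on $[t_*-d,t_*-1]$, and let $\lambda'$ be $\lambda$ delayed by $d$. The vectors $\phi_{\lambda+\lambda'}$ and $\phi_{\lambda-\lambda'}$ are supported on $[T,\infty)$, with norms $\sqrt3\|\lambda\|_2$ and $\|\lambda\|_2$ respectively.

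The vector $(I-\Pi)\psi_\lambda$ lies in $\mathcal P$, so it is orthogonal to $\psi_{\lambda'}$. Hence $\|\psi_{\lambda+\lambda'}\|-\|\psi_{\lambda-\lambda'}\|\le2\|\Pi\psi_\lambda\|$. With (18), this gives
$$
\|\Pi\psi_\lambda\|\ge\tfrac13\|\lambda\|_2-2\varepsilon\|\lambda\|_1. \tag{20}
$$
Taking an impulse for $\lambda$ shows that $r\ge1$.

*Statement (1).* If $r\ge d^{3/4}$, then $r\ge\varepsilon^{-2}d^{1/12}\ge\frac1{12}\varepsilon^{-2}\log d$. Suppose that $r<d^{3/4}$. The kernel of $\lambda\mapsto\Pi\psi_\lambda$ has codimension at most $r$. By (20), its elements satisfy $\|\lambda\|_2\le6\varepsilon\|\lambda\|_1$. Since $6\varepsilon<\mu_0$, (17) gives
$$
36\,\varepsilon^2r\ge\mu_0^2\log(ed/r)\ge\tfrac14\mu_0^2\log d .
$$

*Statement (2).* A linear interface $F$ satisfies $\|F\|\le1$ and $\|F^*\phi_t-\psi_t\|\le\varepsilon$. For $t\in[t_*-d,t_*-1]$, (20) yields $\|\Pi F^*\phi_t\|\ge\frac13-3\varepsilon\ge\frac14$. These $d$ vectors $\phi_t$ are orthonormal. In terms of the Hilbert–Schmidt norm,
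$$
d/16\le\|\Pi F^*\|_{\rm HS}^2\le r .
$$

*Statement (3).* Now use (19) with $t_*=d$, and put $\ell=T+1$. Let $Q_j$ be the orthogonal projection onto the trajectories at rest up to $j$. Time invariance gives $\|Q_j\psi_t\|=\|\psi_{t-j}\|$ for $j\le t$. For $1\le i\le\lfloor d/\ell\rfloor$, define
$$
a_i=(I-Q_d)\psi_{d+i\ell}\in\mathcal M,\qquad \Delta_i=Q_{(i-1)\ell}-Q_{i\ell}.
$$
The $\Delta_i$ are mutually orthogonal projections, and $\Delta_iQ_d=0$. By (18), $\|a_i\|\le1+\varepsilon$, and
$$
\|\Delta_ia_i\|^2=\|\psi_{d+\ell}\|^2-\|\psi_d\|^2\ge(1-\varepsilon)^2-\big(\tfrac1{\sqrt2}+\varepsilon\big)^2\ge\tfrac13(1+\varepsilon)^2 .
$$
Thus $\|\Delta_i\Pi\|_{\rm HS}^2\ge1/3$ for each $i$. These quantities sum to at most $\|\Pi\|_{\rm HS}^2\le r$. Hence $d/\ell\le3r+1\le4r$. ∎

In particular, a stable model that approximates $\Sigma_d$ from rest in both directions, as in an approximate bisimulation, has $T=0$ and needs order at least $d/4$. For abstractions of logarithmic order at fixed small precision, the lead time in Theorem 11 is optimal up to a factor of order $\log\tau$.

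It remains to consider amplitude bounds.

**Proposition 14.** Redefine admissibility as $\|u\|_\infty\le1$ for $\Sigma_d$, and as $(u_a(t),x_a(t))\in\Omega$ for all $t$ for a DS $\Sigma_a$ of order $r$. Here $\Omega$ is any convex set symmetric about the origin. If soundness and completeness hold from rest, with precision $\varepsilon\le1/7$ and some lead time $T$, then $r\ge d/4$.

*Proof.* For $\sigma\in\{-1,1\}^d$, take the input that repeats $\sigma$ three times from time $T$ and is zero otherwise. Put $t_*=T+2d+1$. The output equals $\sqrt2\,\sigma$ on each of $[t_*-d,t_*-1]$ and $[t_*,t_*+d-1]$. Completeness gives a matching abstract trajectory $w_\sigma$, with state $x_\sigma$ at time $t_*$. Let $\mathcal C$ be the convex hull of all the points $\pm x_\sigma$.

Suppose that $2^d>9^r$. A volume comparison in the span of $\mathcal C$ gives $\sigma\ne\sigma'$ with $4(x_{\sigma'}-x_\sigma)\in\mathcal C$. Let $\tilde w$ be a convex combination of the matching trajectories and their negatives that has this state at $t_*$.

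Follow $\frac45w_\sigma+\frac15\tilde w$ before $t_*$, and $\frac45w_{\sigma'}$ from $t_*$ onwards. The states agree at $t_*$, so this is an admissible abstract trajectory. At a time $t\in[t_*-d,t_*-1]$ where the two sign patterns differ,
$$
|y_a(t)-y_a(t+d)|\ge\tfrac85(\sqrt2-\varepsilon)-\tfrac15(\sqrt2+\varepsilon)>\sqrt2+2\varepsilon .
$$
Every admissible concrete trajectory satisfies
$$
|y(t)-y(t+d)|=\tfrac1{\sqrt2}\,|u(t-1-d)-u(t-1+d)|\le\sqrt2 .
$$
This contradicts soundness. Hence $2^d\le9^r$, and so $r\ge d/4$. ∎

## 5. Conclusion

Under an energy budget and Assumption 1, controllers for a descriptor system of any size can be designed on a linear model whose order, at fixed relative precision, is logarithmic in the mean delay. The refinement is causal and does not increase the cost. No specification is lost if it can be met with twice the precision as a margin after the lead time. The lower bounds show that, in general, such a reduction is impossible with linear interfaces, without a lead time, or under amplitude bounds.

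The reduction concerns the model on which the specification is solved. The interface does not depend on the specification, but it uses the concrete model, and our constants are far from optimised. Open questions include whether the factor $\log(1/\varepsilon)$ is necessary, and whether similar bounds hold with disturbances or with energy budgets that are renewed over time.
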